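# A Short Proof of the Inapproximability of MAP Inference in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Sum-product networks (SPNs) compute marginals in linear time, yet for every fixed $0\le\delta<1$ it is NP-hard to approximate maximum a posteriori (MAP) inference in an SPN $\mathcal S$ to $2^{|\mathcal S|^\delta}$. We give a short proof of this theorem whose only external ingredient is the NP-hardness of 3-coloring. From a graph we build two SPNs with values in $\{0,1\}$ whose sum reaches 2 exactly when the graph is 3-colorable. A product of $r$ copies of this sum has maximum $2^r$ or 1, and the theorem follows. The same construction gives a tight running-time bound for tree-shaped SPNs under the exponential time hypothesis.

## Introduction

SPNs represent distributions by circuits in which marginal inference takes one bottom-up pass (Poon and Domingos 2011). Maximization is much harder. Mei, Jiang, and Tu (2018) and Conaty, Mauá, and de Campos (2017) independently proved that MAP inference is NP-hard to approximate to $2^{|\mathcal S|^\delta}$ for any fixed $\delta<1$.

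Mei, Jiang, and Tu compile tree-structured Bayesian networks into SPNs and invoke an inapproximability theorem of de Campos (2011), which rests on a reduction from MAX-2-SAT. Conaty, Mauá, and de Campos reduce directly from 3-SAT, and theirs is the simplest complete proof we know. Both routes count satisfied clauses with a large mixture, and then enlarge the resulting small gap by multiplying independent copies. De Campos attributes this kind of repetition to Park and Darwiche (2004).

A different technique is standard in the study of decision diagrams. Each occurrence of a variable gets its own copy, one diagram checks that the copies agree, and another checks the constraints. It goes back to Fortune, Hopcroft, and Schmidt (1978), and related arguments show that multiplying two tractable circuits is hard (Shen, Choi, and Darwiche 2016; Vergari et al. 2021). Disjunctions of two circuits that group their variables differently have also been used to prove size lower bounds (Bova et al. 2016; Choi and Darwiche 2017).

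In this paper, we keep the repetition step and replace clause counting by this two-check technique. Neither device is ours. Our observation is that although an SPN may not multiply the two checks, it may add them, and their sum has a gap of 2 versus 1 from the start. After giving the proof, we compare it with the earlier ones and show that its growth in size cannot be avoided.

## Background

We follow the notation of Mei, Jiang, and Tu (2018). Let $\mathbf X$ be a set of variables with finitely many values. A *sample* $\mathbf x\in\mathbf{val}(\mathbf X)$ assigns a value to each variable. The indicator $\lambda_{X=x}$ is 1 on the samples that assign $x$ to $X$, and 0 on the others.

### Sum-product networks

**Definition 1** (Sum-Product Network)**.** An SPN $\mathcal S$ is a rooted directed acyclic graph with indicators at the leaves. Each internal node computes either the product of its children or their weighted sum, with nonnegative rational weights. The scope $\mathbf{sc}(\mathsf N)$ of a node is the set of variables with an indicator at or below it. The children of a sum must have equal scopes (*completeness*), and the children of a product must have disjoint scopes (*decomposability*). The *score* $\mathcal S(\mathbf x)$ is the value of the root on $\mathbf x$.

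We write $|\mathcal S|$ for the number of arcs. Other size measures are covered after the proof of Theorem 1.

A MAP problem partitions $\mathbf X$ into query, evidence and hidden variables. Given evidence $\mathbf e$, it asks for a query assignment $\mathbf q$ maximizing $\sum_{\mathbf h}\mathcal S(\mathbf q,\mathbf e,\mathbf h)$. An algorithm *approximates MAP to* $\rho$ if its answer always attains at least $1/\rho$ of the optimum. MAX is the special case in which all variables are query variables, so it suffices to prove hardness for MAX.

## Theoretical results

We reduce from 3-coloring, the problem of deciding whether the vertices of a graph can be colored from $\{1,2,3\}$ so that adjacent vertices differ. This problem is NP-complete (Garey, Johnson, and Stockmeyer 1976). We may assume that the graph has at least one edge and no isolated vertex.

### A sum of two checks

**Lemma 1.** *Given such a graph $G$ with $m$ edges, we can construct in polynomial time an SPN $\mathcal T$ with $\mathcal O(m)$ arcs whose maximum score is 2 if $G$ is 3-colorable and at most 1 otherwise.*

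*Proof.* For each edge $\{u,v\}$, take two variables $X_{uv}$ and $X_{vu}$ with values in $\{1,2,3\}$. We read $X_{uv}$ as the color that $u$ shows to its neighbor $v$. With $c,d$ ranging over the colors and all weights equal to 1, let $\mathcal T=\mathsf A+\mathsf B$, where

$$
\mathsf A=\prod_{\text{vertices }u}\ \sum_{c}\ \prod_{v\text{ adjacent to }u}\lambda_{X_{uv}=c},
\qquad
\mathsf B=\prod_{\text{edges }\{u,v\}}\ \sum_{c\ne d}\ \lambda_{X_{uv}=c}\,\lambda_{X_{vu}=d}.
$$

The factors of $\mathsf A$ partition the variables by vertex, and the factors of $\mathsf B$ partition the same variables by edge. Within a factor, each summand contains each variable of that factor exactly once. Hence $\mathcal T$, read as a tree, is complete and decomposable. It has $18m$ leaves and height 4, so it has $\mathcal O(m)$ arcs.

On any sample, $\mathsf A$ is 1 if every vertex shows a single color to all its neighbors, and 0 otherwise. Likewise, $\mathsf B$ is 1 if the two ends of every edge show each other different colors, and 0 otherwise. The samples with $\mathsf A=\mathsf B=1$ are therefore exactly the proper 3-colorings of $G$. $\square$

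### Approximation complexity

**Theorem 1.** *For any fixed $0\le\delta<1$, approximating MAP in an SPN $\mathcal S$ to $2^{|\mathcal S|^\delta}$ is NP-hard, even without evidence or hidden variables.*

*Proof.* Fix a positive integer $k$ with $\delta(k+1)<k$. Given $G$, take $\mathcal T$ from Lemma 1, and put $s=|\mathcal T|+1$ and $r=s^k$. Let $\mathcal S$ be the product of $r$ copies of $\mathcal T$ on disjoint sets of variables. This SPN can be built in polynomial time. It has $rs=s^{k+1}$ arcs, so $|\mathcal S|^\delta<r$.

If $G$ is not 3-colorable, every sample has score at most 1. If $G$ is 3-colorable, the maximum score is $2^r$, so an approximate solution has score at least $2^{r-|\mathcal S|^\delta}>1$. Comparing the score of an approximate solution with 1 thus decides whether $G$ is 3-colorable. $\square$

The theorem does not depend on our conventions.

- **Size.** Suppose that size also counts nodes and weights, or is the length of the input in bits. The size $\ell$ of our instance is then $\mathcal O(s^{k+1}\log s)$. Since $\delta(k+1)<k$, we still have $\ell^\delta<r$ once $s$ exceeds a constant, and the remaining graphs can be solved by enumeration.
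- **Values.** The same comparison with 1 works if the algorithm returns only a number between $2^{-|\mathcal S|^\delta}\max\mathcal S$ and $\max\mathcal S$.
- **Binary variables.** Encode each color by two bits, and replace each indicator by the two corresponding bit indicators. Samples that use the fourth bit pattern have score 0, and the other scores are unchanged.
- **Normalized weights.** Let $G$ have $n$ vertices and put $Z=3^n+6^m$. Use weights $1/3$ inside $\mathsf A$, weights $1/6$ inside $\mathsf B$, and weights $3^n/Z$ and $6^m/Z$ on $\mathsf A$ and $\mathsf B$. This costs $\mathcal O(m)$ bits per copy and divides every score of $\mathcal S$ by $Z^r$, so we compare with $Z^{-r}$.

The closest earlier proof is that of Conaty, Mauá, and de Campos (2017, Theorem 3 of the arXiv version). For a formula with $n$ variables and $m$ clauses, it mixes $7m$ products. Completeness forces each product to be padded with leaves for the $n-3$ variables outside its clause. The mixture has size $\Theta(nm)$ and guarantees a gap of only $m/(m-1)$, so a logarithmic estimate is needed to show that the repeated gap outgrows the approximation factor.

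Lemma 1 removes these steps. Nothing is padded, because $\mathsf A$ and $\mathsf B$ already have the same scope. Nothing is counted, because one violated constraint sets a whole check to 0. No gap has to be estimated, because each copy contributes a factor of 2. In exchange, their proof gives a refinement that the theorem of Mei, Jiang, and Tu does not include and that we do not recover. Their trees have height 3 with univariate distributions at the leaves, whereas ours have height 5 with indicators at the leaves.

## Running time of approximate solvers

This section is not needed for Theorem 1. It addresses whether the proof could be shortened further by avoiding the growth in size that repetition causes.

The exponential time hypothesis (ETH) asserts that, for some $\gamma>0$, 3-SAT on $n$ variables cannot be solved in time $\mathcal O(2^{\gamma n})$. It implies that 3-coloring of graphs with $m$ edges and no isolated vertex cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). The running times below omit factors polynomial in the input length.

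**Theorem 2.** *Fix a rational $0<\delta<1$. In tree-shaped SPNs whose variables have at most three values, MAX can be approximated to $2^{|\mathcal S|^\delta}$ in time $2^{\mathcal O(|\mathcal S|^{1-\delta})}$. Under ETH, this cannot be done in time $2^{o(|\mathcal S|^{1-\delta})}$.*

*Proof.* For the lower bound, repeat the proof of Theorem 1 with $r=\lfloor s^{\delta/(1-\delta)}\rfloor+1$. We still have $r>(rs)^\delta=|\mathcal S|^\delta$, and now $|\mathcal S|^{1-\delta}\le 2s=\mathcal O(m)$. A solver running in time $2^{o(|\mathcal S|^{1-\delta})}$ would therefore decide 3-coloring in time $2^{o(m)}$.

For the upper bound, we add enumeration to the max-product method of Poon and Domingos (2011), and adapt the analysis of that method by Conaty, Mauá, and de Campos (2017). Let $t=\lceil|\mathcal S|^{1-\delta}\rceil$, and let $L(\mathsf N)$ be the number of leaves in the subtree rooted at $\mathsf N$. Working bottom-up, we find for each node an assignment $\mathbf x_{\mathsf N}$ to its scope such that

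$$
\max\mathsf N\le 2^{L(\mathsf N)/t}\,\mathsf N(\mathbf x_{\mathsf N}).
$$

If $|\mathbf{sc}(\mathsf N)|\le t$, we find an exact maximizer among the at most $3^t$ assignments. At any other product, we concatenate the assignments of the children, and their inequalities multiply. At any other sum, we take the assignment of a child $\mathsf C$ maximizing $w_{\mathsf C}\,\mathsf C(\mathbf x_{\mathsf C})$, where $w_{\mathsf C}$ is its weight. Then

$$
\max\mathsf N\le\sum_{\mathsf C}w_{\mathsf C}\max\mathsf C
\le\mathsf N(\mathbf x_{\mathsf N})\sum_{\mathsf C}2^{L(\mathsf C)/t}
\le\mathsf N(\mathbf x_{\mathsf N})\,2^{L(\mathsf N)/t}.
$$

The last step holds because completeness gives $L(\mathsf C)\ge|\mathbf{sc}(\mathsf N)|>t$, and a sum of numbers that are each at least 2 is at most their product. At the root, the factor is at most $2^{|\mathcal S|/t}\le2^{|\mathcal S|^\delta}$. $\square$

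Consequently, under ETH, no polynomial-time reduction from 3-coloring to this approximation problem can use instances with $o(m^{1/(1-\delta)})$ arcs, since the solver above would handle them in time $2^{o(m)}$. With the smaller choice of $r$, our reduction uses $\mathcal O(m^{1/(1-\delta)})$ arcs.

## Conclusion

We proved the $2^{|\mathcal S|^\delta}$ inapproximability of MAP inference in SPNs by adding a consistency check to a constraint check and multiplying copies of the result. The proof uses no Bayesian networks, no earlier inapproximability theorem and no weight other than 1. Under ETH, the construction also achieves the optimal order of size among reductions to tree-shaped SPNs over variables with at most three values.
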